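# Escaping Rays and the Necessity of Compactness in Ky Fan's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine on which convex sets Ky Fan's inequality holds, in two settings. For a convex set with a paracompact Hausdorff topology that is Euclidean on polytopes, it holds if and only if every polygonal ray has a cluster point. This condition is strictly weaker than compactness, and a relative form of it characterizes the coercivity conditions with an open exceptional set. For an arbitrary convex subset of a Hausdorff topological vector space, the inequality holds if and only if the set is compact. Both characterizations extend to the four types of set-valued inequality considered by Georgiev and Tanaka. As a consequence, a paracompact convex subset of a Hausdorff topological vector space with the fixed point property is compact.

**Key words:** Fan's inequality, coercivity conditions, set-valued maps, convex spaces, fixed point property.

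## 1. Introduction.

Let $X$ be a convex set with a topology. We call $f:X\times X\to\mathbf R$ a *Fan function* if it is quasiconcave in its first variable, lower semicontinuous in its second variable, and nonpositive on the diagonal. A *solution* of $f$ is a point $y^*\in X$ such that
$$f(x,y^*)\le 0\quad\text{for all }x\in X.$$
Fan's inequality [8] says that solutions exist when $X$ is a compact convex subset of a topological vector space.

Georgiev and Tanaka [10] proved four set-valued versions of this inequality, and showed that their two-function tool is equivalent to the scalar inequality. They stressed that their theorems recover it for semicontinuous functions, whereas the result of Ansari and Yao [1] recovers it only for continuous ones. Like Fan [9] and Lassonde [14], they treat noncompact domains by a coercivity condition, under which the points outside a compact set are ruled out by test points from a compact convex set.

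This raises two questions. How much compactness do these inequalities need? Do the continuous, semicontinuous, two-function and set-valued versions hold on the same convex sets? We prove the following.

- Suppose that the topology of $X$ is paracompact, Hausdorff, and Euclidean on polytopes. Then every Fan function has a solution if and only if every polygonal ray in $X$ has a cluster point. More generally, a coercivity condition imposed outside an open set $\Omega$ guarantees a solution if and only if every polygonal ray in $\Omega$ starting in the test set has a cluster point in $X$ (Theorem 4.1). There are noncompact metrizable $X$ with this property.

- Suppose that $X$ is a convex subset of a Hausdorff topological vector space. Then every Fan function has a solution if and only if $X$ is compact. The same is true for functions continuous in the second variable, for Simons's two-function inequality [16], for the KKM principle [7] and for the Fan–Browder theorem [4] (Theorem 4.2). No local convexity, closedness or paracompactness is assumed.

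Theorem 4.3 carries both results over to the four set relations of [10].

The closest earlier work concerns continuous self-maps. Klee [12] showed that a noncompact convex subset of a metrizable locally convex space contains a closed topological ray, and hence lacks the fixed point property. Dobrowolski and Marciszewski [5] removed local convexity. They also showed that a nonmetrizable convex set can have the fixed point property without being compact. Komiya [13] compared the fixed point properties of several classes of multivalued maps in locally convex spaces.

The idea of pushing points along a ray (Lemma 3.2) is Klee's, and Lemma 3.4 is a polygonal form of the ray theorem of [5]. As far as we know, the sufficiency of the ray condition and the necessity of compactness without metrizability are new. Together they extend the theorems of [5, 12] from metrizable to paracompact sets (Corollary 4.1). The sufficiency proof is in the spirit of the continuation methods of Browder [3] and Eaves [6]. It produces a whole path where the usual coercivity arguments produce an escaping sequence; see [2].

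## 2. Fan's inequality and a new alternative.

All spaces are Hausdorff, all vector spaces are real, and $X$ is nonempty. A *polytope* is the convex hull of a nonempty finite set.

**Theorem 2.1 (Fan [8]).** *On a compact convex subset of a topological vector space, every Fan function has a solution.*

Following [14], a *convex space* is a convex set $X$ with a topology that induces the Euclidean topology on each polytope in $X$. A nonempty convex set $D\subset X$ is a *test set* if $\operatorname{co}(D\cup A)$ is compact for every finite $A\subset X$. Polytopes are test sets. If $X$ carries the topology of a topological vector space, so are its nonempty compact convex subsets.

A *ray* is a map $r:[0,\infty)\to X$ that is affine on each interval $[n,n+1]$. It *escapes* if it has no cluster point in $X$ as $t\to\infty$. This means that every point of $X$ has a neighborhood $V$ with $r(t)\notin V$ for all large $t$.

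The following alternative is our main tool.

**Theorem 2.2.** *Let $X$ be a paracompact convex space, $D$ a test set, $\Omega\subset X$ an open set, and $T:X\to2^X$ a multifunction. Assume that*

(i) *$\{y:x\in T(y)\}$ is open for every $x\in X$;*

(ii) *$y\notin\operatorname{co}T(y)$ for every $y\in X$;*

(iii) *$T(y)\cap D\ne\emptyset$ for every $y\in X\setminus\Omega$.*

*Then either $T(y)=\emptyset$ for some $y$, or $\Omega$ contains an escaping ray that starts in $D$.*

**Proof.** Suppose that all values of $T$ are nonempty.

*Step 1: a sequence of maps.* Put $U_x=\{y:x\in T(y)\}$ for $x\in D$, and $U_x=\{y\in\Omega:x\in T(y)\}$ for $x\in X\setminus D$. These open sets cover $X$. Take a locally finite partition of unity $(\psi_x)_{x\in X}$ with $\{\psi_x>0\}\subset U_x$. By (ii), the map
$$g(y)=\sum_{x\in X}\psi_x(y)\,x$$
has no fixed point.

Starting from $A_0=\emptyset$, define
$$Q_n=\operatorname{co}(D\cup A_n),\qquad A_{n+1}=A_n\cup\{x:\psi_x\text{ does not vanish identically on }Q_n\}.$$
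By induction and local finiteness, each $Q_n$ is compact and each $A_n$ is finite. Put $Q=\bigcup_nQ_n$, fix $d\in D$, and define
$$g_n(y)=\sum_{x\in D\cup A_n}\psi_x(y)\,x+\sum_{x\notin D\cup A_n}\psi_x(y)\,d,$$
$$W_n=\{y:\psi_x(y)>0\text{ for some }x\notin D\cup A_n\}.$$
The sets $W_n$ are open, $\Omega\supset W_0\supset W_1\supset\cdots$, and
$$g_n=g\quad\text{on }X\setminus W_n.\tag{2.1}$$

Consider the polytopes
$$\Delta_n=\operatorname{co}\big(\{d\}\cup A_n\cup(A_{n+1}\cap D)\big)\subset Q_n.$$
For $n\le N$ we have $g_n(Q_N)\subset\Delta_N$, and $g_n$ is a continuous self-map of $\Delta_N$. Let $\Phi_n$ be the set of fixed points of $g_n$. Since $g_n(X)\subset Q_n$, the set $\Phi_n$ is a compact subset of $\Delta_n$. By (2.1), $\Phi_n\subset W_n$. Also $\Phi_0\subset D$.

*Step 2: marked cells.* Call two points of $W_n\cap Q$ equivalent if a polygonal path in $W_n\cap Q$ joins them, and call the equivalence classes *$n$-cells*. Each $(n+1)$-cell lies in a unique $n$-cell.

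An $n$-cell meets any polytope contained in $Q$ in a relatively open set, because $W_n$ is open and polytopes are locally convex. Hence only finitely many $n$-cells meet the compact set $\Phi_n$. We call these cells *marked*.

We claim that for every $N$ there are marked cells $Z_0\supset Z_1\supset\cdots\supset Z_N$, where $Z_n$ is an $n$-cell. For $n\le N$, let $B_n$ consist of the points of $\Delta_N\cap W_n$ whose $k$-cell is marked for every $k\le n$. The sets $B_n$ decrease, and $B_n$ is relatively open and closed in $\Delta_N\cap W_n$. On $\Delta_N$ define
$$h=g_0+\sum_{n<N}\mathbf 1_{B_n}\,(g_{n+1}-g_n).$$
The function $\mathbf 1_{B_n}$ is locally constant on $\Delta_N\cap W_n$. By (2.1), the continuous map $g_{n+1}-g_n$ vanishes on the rest of $\Delta_N$. Therefore $h$ is continuous.

We have $h(y)=g_m(y)$, where $m$ is the least $n<N$ with $y\notin B_n$, or $m=N$ if there is no such $n$. So $h$ maps $\Delta_N$ into itself, and Brouwer's theorem gives a point $y=h(y)=g_m(y)$. Then $y\in\Phi_m\subset W_m$, so the $m$-cell of $y$ is marked. Its $k$-cells for $k<m$ are marked by the choice of $m$. Hence $y\in B_m$, which forces $m=N$. This proves the claim.

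*Step 3: the ray.* There are finitely many marked cells at each level, so König's lemma gives an infinite sequence $Z_0\supset Z_1\supset\cdots$ of marked cells. Choose $z_n\in Z_n\cap\Phi_n$ and join $z_n$ to $z_{n+1}$ by a polygonal path in $Z_n$. These paths form a ray $r$ in $\Omega$ that starts at $z_0\in D$ and eventually stays in each set $W_n\cap Q$.

Let $z\in X$, and take a neighborhood $V$ of $z$ that meets only finitely many of the sets $\{\psi_x>0\}$. Those among them that meet $Q$ all have their index in one set $A_m$. Hence $V\cap W_m\cap Q=\emptyset$, and $r(t)\notin V$ for large $t$. Thus $r$ escapes. ∎

## 3. Definitions and auxiliary results.

We first construct functions for which Fan's inequality fails.

**Definition 3.1.** An *obstruction* on a convex space $X$ is a function $f:X\times X\to[0,1]$, quasiconcave in its first variable and continuous in its second variable, such that
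$$f(y,y)=0\quad\text{and}\quad\max_{x\in X}f(x,y)=1\qquad\text{for every }y\in X.$$

**Lemma 3.1.** *Let $r$ be an escaping ray in a convex space $X$. Then the range of $r$ contains a ray $s$ with $s(0)=r(0)$ that is a homeomorphism of $[0,\infty)$ onto a closed subset of $X$.*

**Proof.** The segments $r([n,n+1])$ form a locally finite family of compact sets, so each meets only finitely many others. Take as vertices their endpoints and the endpoints of their nonempty pairwise intersections. Each segment contains finitely many vertices, which divide it into edges. Two distinct edges can meet only in a common vertex.

The resulting graph is connected and locally finite. It is infinite, because the range of $r$ is not compact. By König's lemma it contains an infinite simple path from $r(0)$, which defines an injective ray $s$. The edges of this path form a locally finite family in $X$, so $s$ is a closed map. ∎

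**Lemma 3.2.** *Let $X$ be a normal convex space and $\Omega$ an open set containing an escaping ray $r$. Then there is an obstruction $f$ with $f(r(0),y)=1$ for all $y\notin\Omega$. Moreover, $X$ has a continuous self-map without fixed points.*

**Proof.** Take $s$ from Lemma 3.1. By Tietze's theorem there is a continuous $\tau:X\to[0,\infty)$ such that $\tau(s(t))=t+1$ for all $t$, and $\tau=0$ on $X\setminus\Omega$. The map $s\circ\tau$ has no fixed point.

For $n=0,1,\dots$ put
$$\varphi_n(y)=\min\{1,\ 2(1-|\tau(y)-n|)^+\}.$$
At each $y$ one of these functions equals $1$. At most two are positive there, and if two are, their indices are consecutive. Define
$$f(x,y)=\begin{cases}\varphi_n(y),&x=s(n),\\ \min\{\varphi_n(y),\varphi_{n+1}(y)\},&x=s(t),\ n<t<n+1,\\ 0,&x\notin s([0,\infty)).\end{cases}$$
For $0<c\le1$, the set $\{x:f(x,y)\ge c\}$ is a vertex or an edge of $s$, so it is convex. If $n\le t<n+1$, then $\tau(s(t))\ge n+1$, whence $f(s(t),s(t))\le\varphi_n(s(t))=0$. Thus $f$ is an obstruction. Finally, $f(s(0),y)=\varphi_0(y)=1$ for $y\notin\Omega$. ∎

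The next observation lets us build rays without linear functionals.

**Lemma 3.3.** *Choose a point on each side of a possibly degenerate triangle in a vector space. Then some vertex is a linear combination of the three chosen points with coefficients in $[-2,2]$.*

**Proof.** Write the points as convex combinations
$$z_1=au_1+a'u_2,\qquad z_2=bu_2+b'u_3,\qquad z_3=cu_1+c'u_3.$$
Direct each side away from an endpoint of weight at least $1/2$. Every orientation of a triangle has a directed path through all three vertices, so we may number them so that $a,b\ge1/2$. With $\theta=abc'+a'b'c$ we have
$$\theta u_1=bc'z_1-a'c'z_2+a'b'z_3.$$
If $\theta=0$, then $c'=0$ and $u_1=z_3$. Otherwise it suffices to bound the three coefficients by $2\theta$.

We have $a'c'\le bc'\le2\theta$. If $c\ge1/2$, then $a'b'\le2a'b'c\le2\theta$. If $c'\ge1/2$, then $a'b'\le1/4\le2abc'\le2\theta$. ∎

An *F-seminorm* is a subadditive function $\rho\ge0$ such that $\rho(tx)\le\rho(x)$ for $|t|\le1$, and $\rho(tx)\to0$ as $t\to0$. The topology of any topological vector space $E$ is generated by its continuous F-seminorms, and by a single one if $E$ is metrizable [11]. Each $\rho$ makes $E/\rho^{-1}(0)$ a metrizable topological vector space. We denote the quotient map by $\pi_\rho$.

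**Lemma 3.4 (compare [5]).** *A noncompact convex subset $M$ of a metrizable topological vector space contains an escaping ray.*

**Proof.** Let $\rho$ generate the topology, and use the metric $\rho(x-y)$. Either $M$ is not complete or it is not totally bounded.

In the first case take a Cauchy sequence $(v_n)$ without a limit in $M$, and the ray with $r(n)=v_n$. For $t\in[n,n+1]$ we have $\rho(r(t)-v_n)\le\rho(v_{n+1}-v_n)$. A cluster point of $r$ would therefore be a limit of $(v_n)$.

In the second case there are $\delta>0$ and an infinite set $I_0\subset M$ whose points have mutual distances at least $14\delta$. Given a compact set $S$, call a pair of points *near $S$* if the segment joining them has distance less than $\delta$ from $S$. If all three pairs of a triple are near $S$, then by Lemma 3.3 one of its points has distance less than $6\delta$ from the compact set
$$[-2,2]S+[-2,2]S+[-2,2]S.$$
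Only finitely many points of $I_0$ have this property. By Ramsey's theorem, every infinite subset of $I_0$ therefore has an infinite subset in which no pair is near $S$.

Choose $v_0\in I_0$. Inductively, choose an infinite set $I_n\subset I_{n-1}\setminus\{v_{n-1}\}$ in which no pair is near $\operatorname{co}\{v_0,\dots,v_{n-1}\}$, and a point $v_n\in I_n$. Since $v_n,v_{n+1}\in I_n$, the ray with $r(n)=v_n$ satisfies $\rho(r(t)-r(t'))\ge\delta$ whenever $t\ge t'+2$. Hence it escapes. ∎

A noncompact convex set that is not metrizable may have no escaping ray (Example 4.3). A second construction covers this case.

**Lemma 3.5.** *Every noncompact convex subset $X$ of a topological vector space $E$ carries an obstruction.*

**Proof.** We may assume that $E$ is complete. Suppose that $\pi_\rho(X)$ is noncompact for some continuous F-seminorm $\rho$. Lemmas 3.4 and 3.2 give an obstruction $f$ on $\pi_\rho(X)$, and $f(\pi_\rho x,\pi_\rho y)$ is an obstruction on $X$.

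Now suppose that every $\pi_\rho(X)$ is compact. Then $X$ is totally bounded, so $\overline X$ is compact and there is a point $p\in\overline X\setminus X$. Say that a family of continuous F-seminorms *excludes $p$* if for each $x\in X$ it has a member $\rho$ with $\rho(x-p)>0$.

The family of all continuous F-seminorms excludes $p$. No countable family $(\rho_n)$ does: for $\rho=\sum_n2^{-n}\min\{1,\rho_n\}$, the set $\pi_\rho(X)$ is closed and so contains $\pi_\rho(p)$. Let $(\rho_\alpha)_{\alpha<\kappa}$ be an excluding family of least cardinality $\kappa$. Then $\kappa$ is uncountable. Define the decreasing convex sets
$$X_\alpha=\{x\in X:\rho_\beta(x-p)=0\text{ for all }\beta\le\alpha\},\qquad\alpha<\kappa.$$

We claim that $X_\alpha$ is not contained in the span of any set $S$ with $|S|<\kappa$. Suppose that it is. For each finite $S'\subset S$, choose finitely many continuous F-seminorms whose only common zero in the finite-dimensional space $\operatorname{span}(S'\cup\{p\})$ is $0$. Together with the $\rho_\beta$ for $\beta\le\alpha$, they form an excluding family of cardinality less than $\kappa$. This is a contradiction.

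Well-order $I=\kappa\times\mathbf N$ in type $\kappa$. By the claim and transfinite recursion, there are linearly independent points $(x_i)_{i\in I}$ with $x_{(\alpha,k)}\in X_\alpha$. Put
$$\varphi_{(\alpha,k)}(y)=\min\{1,\ k\rho_\alpha(y-p)\}.$$
Each $x\in\operatorname{co}\{x_i:i\in I\}$ has a unique representation as a convex combination of these points. Let $I(x)$ be the finite set of indices with positive coefficient, and define
$$f(x,y)=\min_{i\in I(x)}\varphi_i(y).$$
For all other $x\in X$ put $f(x,y)=0$.

The function $f$ is continuous in $y$. It is quasiconcave in $x$, since for $c>0$
$$\{x:f(x,y)\ge c\}=\operatorname{co}\{x_i:\varphi_i(y)\ge c\}.$$
If $(\alpha,k)\in I(x)$ has the least first coordinate, then $x\in X_\alpha$, so $f(x,x)\le\varphi_{(\alpha,k)}(x)=0$. Finally, each $y\in X$ satisfies $\rho_\alpha(y-p)>0$ for some $\alpha$, and then $f(x_{(\alpha,k)},y)=1$ for large $k$. ∎

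We turn to set-valued maps. Let $Y$ be a topological vector space. For each $y\in X$, let $C(y)\ne Y$ be a closed convex cone with nonempty interior. The four relations of [10] between a nonempty set $A\subset Y$ and the cone at $y$ are

- $(R_1)$ $A\not\subset\operatorname{int}C(y)$;
- $(R_2)$ $A\cap\operatorname{int}C(y)=\emptyset$;
- $(R_3)$ $A\cap(-C(y))\ne\emptyset$;
- $(R_4)$ $A\subset-C(y)$.

We keep the unknown in the second variable, as in the scalar case.

**Definition 3.2.** Let $j\in\{1,2,3,4\}$. A pair of multifunctions $F,G:X\times X\to2^Y$ with nonempty values is *admissible of type $j$* if

(i) $\{y:F(x,y)\text{ satisfies }(R_j)\text{ at }y\}$ is closed for every $x$;

(ii) $G(y,y)$ satisfies $(R_j)$ at $y$ for every $y$;

(iii) whenever $F(x,y)$ violates $(R_j)$ at $y$, so does $G(x,y)$;

(iv) for every $y$, the map $H=G(\cdot,y)$ and the cone $C=C(y)$ satisfy the following:

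  (a) if $j=1$ or $3$: whenever $x\in[x_1,x_2]$, we have $H(x)\subset H(x_i)+C$ for $i=1$ or $i=2$;

  (b) if $j=2$: the set $\{x:H(x)\cap(a+C)\ne\emptyset\}$ is convex for every $a\in Y$;

  (c) if $j=4$: whenever $x\in[x_1,x_2]$, we have $H(x_i)\subset H(x)-C$ for $i=1$ or $i=2$.

A *solution* of the pair is a point $y^*$ such that $F(x,y^*)$ satisfies $(R_j)$ at $y^*$ for all $x\in X$.

**Remark 3.1.** In the terminology of [10], conditions (a), (b) and (c) are type-(v) proper quasiconcavity, quasiconcavity and type-(iii) proper quasiconcavity with respect to $C$.

Condition (i) is what semicontinuity assumptions serve to guarantee. For example, suppose that $Y\setminus\operatorname{int}C(\cdot)$ has a closed graph if $j\le2$, and that $C$ has a closed graph if $j\ge3$. Violation of $(R_j)$ then means that $\{y\}\times F(x,y)$ lies in a fixed open subset of $X\times Y$ (for $j=1,3$), or meets such a set (for $j=2,4$). So (i) holds if $F(x,\cdot)$ is upper semicontinuous with compact values in the first case, and lower semicontinuous in the second.

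**Lemma 3.6.** *If $(F,G)$ is admissible of type $j$, then*
$$T(y)=\{x:F(x,y)\text{ violates }(R_j)\text{ at }y\}$$
*satisfies conditions* (i) *and* (ii) *of Theorem 2.2.*

**Proof.** The first condition is immediate. For the second, it suffices to show that the set of $x$ for which $H(x)=G(x,y)$ violates $(R_j)$ is convex, since this set contains $T(y)$ but not $y$.

Both $\operatorname{int}C$ and $Y\setminus(-C)$ are stable under addition of $C$. With (a), this settles $j=1$ and $j=3$. For $j=4$, if $H(x)\subset-C$ and $x\in[x_1,x_2]$, then (c) gives $H(x_i)\subset-C$ for some $i$. For $j=2$, let $z_i\in H(x_i)\cap\operatorname{int}C$ for $i=1,2$. For small $\varepsilon>0$ both points lie in $\varepsilon z_1+C$, which is contained in $\operatorname{int}C$. By (b), $H(x)$ meets this set for every $x\in[x_1,x_2]$. ∎

## 4. Exact conditions for Fan's inequalities.

Our first main result characterizes the coercivity conditions with an open exceptional set.

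**Theorem 4.1.** *Let $X$ be a paracompact convex space, $D$ a test set, and $\Omega\subset X$ an open set. The following are equivalent:*

(i) *a Fan function $f$ has a solution whenever for every $y\in X\setminus\Omega$ there is $x\in D$ with $f(x,y)>0$;*

(ii) *$\Omega$ contains no escaping ray that starts in $D$.*

*In particular, every Fan function on $X$ has a solution if and only if $X$ contains no escaping ray.*

**Proof.** Assume (ii) and put $T(y)=\{x:f(x,y)>0\}$. This set is convex and does not contain $y$. Theorem 2.2 gives a point $y^*$ with $T(y^*)=\emptyset$, which is a solution. If (ii) fails, the obstruction of Lemma 3.2 contradicts (i), since paracompact spaces are normal.

For the last assertion take $\Omega=X$ and let $D$ be a point. Any ray can be made to start at that point by adding one segment. ∎

**Remark 4.1.** If $\Omega$ contains no escaping ray at all, it is enough to impose the coercivity condition outside $\Omega\cup L$, where $L$ is compact. Indeed, if there were no solution, finitely many test points would rule out all points of $L$, and we could replace $D$ by its convex hull with these points. The choice $\Omega=\emptyset$, $L=D$ gives the coercivity condition of [10] for paracompact domains.

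**Example 4.1.** The set $\Omega$ may be connected and unbounded. Let $X=\mathbf R^2$ and $D=\{0\}$. Let $\Omega$ be the union of the open unit disc and the sectors
$$\{z:0<|z|<n,\ 1/(n+1)<\arg z<1/n\},\qquad n\ge1.$$
An escaping ray in $\Omega$ would eventually stay outside the disc, and hence in a single bounded sector. So no such ray exists.

**Example 4.2.** Fan's inequality holds on some noncompact metrizable convex spaces. Let $X=\{x\in\ell^2:0\le x_n\le1/n\}$, and let $B_n$ be the open norm ball with center $e_n/n$ and radius $1/(4n)$. The closures of these balls are pairwise disjoint. Put
$$\varphi(x)=\sum_n n\big(1-4n\|x-e_n/n\|\big)^+,\qquad d(x,y)=\|x-y\|+|\varphi(x)-\varphi(y)|.$$
A finite-dimensional subspace $N$ meets only finitely many $B_n$, because $\operatorname{dist}(e_n,N)\to1$. Hence $(X,d)$ is a convex space. It is not compact, since $\varphi(e_n/n)=n$.

The sets $X_0=X\setminus\bigcup_nB_n$ and $X\cap\overline{B_n}$ are $d$-compact, because they are norm compact and $\varphi$ is norm continuous on each of them. A ray either visits $X_0$ at arbitrarily large times or eventually stays in one $B_n$. In both cases it has a cluster point. By Theorem 4.1, every Fan function on $(X,d)$ has a solution.

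No such example exists when the topology comes from a topological vector space.

**Theorem 4.2.** *Let $X$ be a nonempty convex subset of a Hausdorff topological vector space. The following are equivalent:*

(i) *$X$ is compact;*

(ii) *every Fan function on $X$ has a solution;*

(iii) *$\inf_y\sup_xf(x,y)\le\sup_xf(x,x)$ for every bounded $f$ that is quasiconcave in its first variable and continuous in its second variable;*

(iv) *whenever $f\le g$, $f$ is lower semicontinuous in its second variable, and $g$ is quasiconcave in its first variable and nonpositive on the diagonal, there is $y^*$ with $f(\cdot,y^*)\le0$;*

(v) *every family $(S_x)_{x\in X}$ of relatively closed subsets of $X$ such that $\operatorname{co}A\subset\bigcup_{x\in A}S_x$ for all finite $A\subset X$ has nonempty intersection;*

(vi) *every $T:X\to2^X$ with nonempty convex values and relatively open fibers $\{y:x\in T(y)\}$ has a fixed point.*

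**Proof.** For compact $X$, statements (ii) and (iii) follow from Theorem 2.1. Statements (iv), (v) and (vi) are the theorems of Simons [16], Fan [7] and Browder [4].

If $X$ is not compact, Lemma 3.5 gives an obstruction $f$. It contradicts (ii) and (iii), and also (iv) with $g=f$. The sets $S_x=\{y:f(x,y)=0\}$ contradict (v), and the multifunction $T(y)=\{x:f(x,y)>0\}$ contradicts (vi). ∎

The two theorems together give a statement in which Fan's inequality no longer appears.

**Corollary 4.1.** *A noncompact paracompact convex subset of a Hausdorff topological vector space contains a closed polygonal copy of $[0,\infty)$ and has a continuous self-map without fixed points. In particular, a nonempty paracompact convex subset of a Hausdorff locally convex space has the fixed point property if and only if it is compact.*

**Proof.** By Theorem 4.2 some Fan function has no solution, so Theorem 4.1 gives an escaping ray. Apply Lemmas 3.1 and 3.2. The remaining implication is Tychonoff's fixed point theorem. ∎

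**Example 4.3.** Paracompactness cannot be omitted from Theorem 4.1 or Corollary 4.1. Let $\Gamma$ be uncountable, and let $X$ consist of the points of $[0,1]^\Gamma$ with countable support. This set is convex and not compact, so Fan's inequality fails on it by Theorem 4.2.

Every countable subset of $X$ has compact closure in $X$, so no ray escapes. Moreover, every continuous $g:X\to X$ has a fixed point. To see this, take a nonempty countable set closed under $g$ and under rational convex combinations, and apply Tychonoff's theorem to its closure.

We now state the set-valued form of the two characterizations.

**Theorem 4.3.** *Let $X$ be a convex space and $Y$ a topological vector space. Fix closed convex cones $C(y)\ne Y$ with nonempty interior, for $y\in X$, and fix $j\in\{1,2,3,4\}$.*

(i) *Let $X$ be paracompact, $D$ a test set, and $\Omega$ open. Call an admissible pair $(F,G)$ of type $j$ coercive if for every $y\notin\Omega$ there is $x\in D$ such that $F(x,y)$ violates $(R_j)$ at $y$. Then every coercive pair has a solution if and only if $\Omega$ contains no escaping ray that starts in $D$.*

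(ii) *Let $X$ be a convex subset of a Hausdorff topological vector space. Then every admissible pair of type $j$ has a solution if and only if $X$ is compact.*

*If $C$ is constant, the conditions remain necessary when only pairs with $F=G$ single-valued and continuous in the second variable are considered.*

**Proof.** Sufficiency in (i) follows from Lemma 3.6 and Theorem 2.2. Sufficiency in (ii) is the case $\Omega=X$, since a compact space is paracompact and has no escaping ray.

For necessity, take an obstruction $f$ from Lemma 3.2 or Lemma 3.5, respectively. Choose $k(y)\in\operatorname{int}C(y)$, constant if $C$ is constant, and put
$$F(x,y)=G(x,y)=\{f(x,y)k(y)\}.$$
Since $C(y)\ne Y$, we have $0\notin\operatorname{int}C(y)$ and $k(y)\notin-C(y)$. So each of the four relations holds exactly when $f(x,y)=0$. This gives conditions (i)–(iii) of Definition 3.2. Condition (iv) holds because $f(\cdot,y)$ is quasiconcave and $t\mapsto tk(y)$ is increasing with respect to $C(y)$. The pair has no solution, and in case (i) it is coercive by Lemma 3.2. ∎

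Fan's inequality is often stated for concave functions only. For that version the converse depends on local convexity.

**Theorem 4.4.** (i) *On every noncompact convex subset $X$ of a Hausdorff locally convex space there is a Fan function that is concave in its first variable and has no solution.*

(ii) *On $X=L^p[0,1]$ with $0<p<1$, every Fan function that is concave in its first variable is nonpositive everywhere, so every point is a solution.*

**Proof.** (i) We follow the proof of Lemma 3.5 with seminorms in place of F-seminorms. Suppose that $\pi(X)$ is noncompact for the quotient map $\pi$ of some continuous seminorm. By Lemmas 3.4 and 3.2, $\pi(X)$ has a continuous self-map $g$ without fixed points. Take
$$f(x,y)=\|\pi y-g(\pi y)\|-\|\pi x-g(\pi y)\|.$$

Otherwise $X$ is totally bounded, and there is a point $z\notin X$ in its closure in the completion. No finite family of continuous seminorms excludes $z$. Take an excluding family $(q_\alpha)_{\alpha<\kappa}$ of continuous seminorms of least cardinality, scaled so that $q_\alpha(x-z)\le1$ on $X$. Put
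$$u_\alpha(x)=\sup_{\beta\le\alpha}q_\beta(x-z),\qquad u=\sup_{\alpha<\kappa}u_\alpha.$$
These functions are convex and lower semicontinuous, and $u>0$ on $X$. Each $u_\alpha$ has a zero in $X$, because $\kappa$ is infinite and minimal.

If $\inf_Xu=0$, take $f(x,y)=u(y)-u(x)$. Otherwise choose $0<\varepsilon<\inf_Xu$, let $\alpha(y)$ be the least $\alpha$ with $q_\alpha(y-z)>\varepsilon$, and take
$$f(x,y)=\varepsilon-u_{\alpha(y)}(x).$$
For $y'$ near $y$ we have $\alpha(y')\le\alpha(y)$, so $f$ is lower semicontinuous in $y$. Also $f(y,y)<0$ and $\max_xf(x,y)=\varepsilon$.

(ii) Suppose that $f(x_0,y_0)>\delta>0$. Let $V_n$ be the ball of radius $1/n$ about $y_0$, and put
$$A_n=\{x:f(x,y)\ge-n\text{ for all }y\in V_n\}.$$
These sets are convex and increasing, and they cover $X$ by lower semicontinuity. By Baire's theorem, $\overline{A_n}$ has interior points for large $n$. The only nonempty open convex subset of $L^p[0,1]$ is the whole space [15, 1.47], so such an $A_n$ is dense.

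Take $n$ so large that also $f(x_0,\cdot)>\delta$ on $V_n$, and let $t>n/\delta$. By density there is $x\in A_n$ such that $y=(x+tx_0)/(1+t)$ lies in $V_n$. Concavity gives
$$f(y,y)\ge\frac{-n+t\delta}{1+t}>0,$$
a contradiction. ∎

## 5. Conclusions.

For the scalar inequality and for each of the four set-valued types, we have obtained:

(i) an exact condition on a paracompact convex space, namely the absence of escaping rays;

(ii) in the same setting, an exact description of the coercivity conditions with an open exceptional set;

(iii) an exact condition on an arbitrary convex subset of a Hausdorff topological vector space, namely compactness.

In both settings the continuous, semicontinuous, two-function and set-valued versions hold on the same sets. Examples 4.2 and 4.3 show that neither characterization extends to the setting of the other. We have not characterized Fan's inequality on convex spaces that are neither paracompact nor subsets of a topological vector space.
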